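# Generalized Vertex Cover with Many Levels: Every NP Problem on an Open Set of Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex of a simple graph $G=(V,E)$ is to be assigned one of $q$ levels. A vertex at level $i$ costs $c(i)$, and an edge whose endpoints are at levels $i$ and $j$ costs $d(i,j)$. These costs are fixed rational numbers, and the problem is to compute the minimum total cost. Hassin and Levin classified the two-level upgrading problem as polynomial or NP-hard according to its costs. We show that once $q$ exceeds an absolute constant, every problem in NP is polynomial-time Turing equivalent to the $q$-level problem at all rational points of some nonempty open set of costs. More generally, when $q$ is large in terms of $k$, the complexity diagrams of $k$-parameter affine families of costs are exactly those of families of languages that are uniformly in NP. If $\mathrm P\ne\mathrm{NP}$, it follows that for large $q$ there is no dichotomy even outside a nowhere dense set of costs, and that recognizing the polynomial cases is undecidable.

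Categories and Subject Descriptors: F.1.3 [**Computation by Abstract Devices**]: Complexity Measures and Classes; G.2.2 [**Discrete Mathematics**]: Graph Theory

General Terms: Theory

Additional Key Words and Phrases: Generalized vertex cover, complexity classification, NP-intermediate problems, tilings

## 1. *Introduction*

Let $G=(V,E)$ be a simple undirected graph whose vertices can be upgraded to the *levels* $0,1,\dots,q-1$. A *cost vector* $p=(c,d)$ consists of a number $c(i)$ for every level and a number $d(i,j)=d(j,i)$ for every pair of levels. A *solution* $\sigma$ assigns a level to every vertex, and its cost is
$$p(\sigma)=\sum_{v\in V}c(\sigma(v))+\sum_{\{u,v\}\in E}d(\sigma(u),\sigma(v)).$$
For a fixed rational $p$, the $q$-LEVEL UNIFORM COST GENERALIZED VERTEX COVER PROBLEM, denoted UGVC$(p)$, is to compute the minimum cost $\mathrm{opt}_p(G)$ for a given graph $G$.

We regard $p$ as a point of $\mathbb R^{q+q(q+1)/2}$, with the maximum norm $\|p\|$. We call $p$ *monotone* if its entries are positive, $c$ is strictly increasing, and $d$ is strictly decreasing in each argument. In this case every upgrade has a price and makes the incident edges cheaper.

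Hassin and Levin [2006] introduced the case $q=2$, where an upgrade costs $\beta$ and an edge with zero, one or two upgraded endpoints costs $1$, $\alpha$ or $0$, for some $0\le\alpha\le1$. In their classification the problem is polynomial when $\alpha\ge\frac12$, when $\beta\le3\alpha$, and when $n(1-\alpha)\le\beta\le(n+1)\alpha$ for an integer $n\ge3$. It is NP-hard elsewhere. They proposed, as a general topic, to study how the complexity of a problem depends on its cost parameters. For later work on the two-level problem with nonuniform costs, see Bar-Yehuda et al. [2010] and Pandey and Punnen [2017].

If the input may multiply each vertex term and each edge term by an arbitrary nonnegative weight, we obtain a finite-valued constraint satisfaction problem. Thapper and Živný [2016] proved that each such problem is either solved by its basic linear programming relaxation or is NP-hard, and that one can decide which case holds. Their theorem does not cover UGVC, where every vertex pays its cost exactly once. The second and third polynomial cases above come from this restriction.

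Ladner [1975] proved that if $\mathrm P\ne\mathrm{NP}$, then some problem in NP is neither polynomial nor NP-hard under Turing reductions. Feder and Vardi [1998] showed that certain logical extensions of constraint satisfaction contain an equivalent of every problem in NP. There, each problem receives its own formula.

UGVC is also the ground state problem of a classical spin model with uniform couplings, and the closest result we know is from physics. Bausch et al. [2021] constructed a one-parameter family of quantum lattice Hamiltonians whose phase diagram is uncomputable. Their result concerns physical phases along a specially chosen curve of interactions. Ours concerns computational complexity, and all the costs may vary independently. In the universal spin models of De las Cuevas and Cubitt [2016], the couplings vary from site to site. In the translation-invariant problems of Aharonov and Irani [2022], the graph is promised to be a grid.

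1.1. OUR RESULTS. Two problems are *equivalent* if each has a polynomial-time Turing reduction to the other. Let $I_k$ be the set of rational points of $(0,1)^k$. An *NP-family* is a family $(L_t)_{t\in I_k}$ of binary languages such that $\{\langle t,x\rangle:x\in L_t\}$ is in NP. Here $\langle t,x\rangle$ is a standard binary encoding, with the coordinates of $t$ in lowest terms.

We prove that for every $k$ there is a constant $q_k$ with the following property (Theorem 10). For every $q\ge q_k$ and every NP-family, there are an open set $\Omega$ of monotone cost vectors and a linear-fractional map $\pi$ from $\Omega$ onto $(0,1)^k$ such that
$$\text{UGVC}(p)\text{ is equivalent to }L_{\pi(p)}\quad\text{for every rational }p\in\Omega .$$

For each fixed $q\ge q_1$ this has three consequences.

- Every problem in NP, for example graph isomorphism, occupies a full-dimensional region of the complexity diagram.
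- In one open region, the rational points equivalent to any given problem in NP are dense.
- If $\mathrm P\neq\mathrm{NP}$, no algorithm recognizes the polynomial cases.

The main difficulty is that $\Omega$ must be open. A simulation of a nondeterministic machine needs many solutions of exactly equal cost. A perturbation of the costs usually breaks these ties, and choosing among the formerly tied solutions may be NP-hard. Moreover, the input graph need not resemble the intended construction.

In Section 2 we prove the result for a tiling problem with a few weights, where ties can be prescribed. In Section 3 we simulate any such problem so that a perturbation has only two effects. It changes these few weights, and it creates a separate optimization problem on paths and cycles. Section 4 combines the two constructions.

## 2. *A Weighted Tiling Problem*

Let $e_1=(1,0)$ and $e_2=(0,1)$. A *tile system* consists of a finite set $T$ of tiles, a *class* in $\{0,\dots,m\}$ for each tile, a nonempty family $\Lambda$ of subsets of $T$ called *lists*, and a set of *conflicts* $(r,r',\delta)\in T\times T\times\{e_1,e_2\}$.

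A *board* is a finite set $Y$ of *cells*, each with a list from $\Lambda$, together with two partial injections $y\mapsto y+e_i$ from $Y$ to $Y$. Their inverses are written $y\mapsto y-e_i$, and we require that
$$(y-e_1)-e_2=(y-e_2)-e_1\quad\text{whenever both sides are defined.}\tag{1}$$
A *torus* is a board $\mathbb Z_{3n}^2$ with the usual translations and arbitrary lists from $\Lambda$.

A *tiling* leaves some cells blank and puts on every other cell a tile from its list. For a conflict $(r,r',\delta)$, it may not put $r$ on $y$ and $r'$ on $y+\delta$. Given $w=(w_0,\dots,w_m)$, a tile of class $i$ has weight $w_i$, and $\mathrm{til}_w(Y)$ is the maximum weight of a tiling.

In this section we fix an NP-family $(L_t)_{t\in I_k}$ and construct a tile system with $m=k+1$. Let $C$ be the open cone defined by
$$0<w_0-w_j<w_0-w_m<w_0/3\qquad(j=1,\dots,k).$$
For $w\in C$ define $\gamma\in(0,\frac13)$ and $s=s(w)\in(0,1)^k$ by
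$$\gamma=\frac{w_0-w_m}{w_0},\qquad s_j=\frac{w_0-w_j}{w_0-w_m}.$$
The weight of a tiling equals $w_0(|Y|-\text{loss})$, where the *loss* is a sum over the cells. A blank cell loses $1$, a tile of class $0$ loses nothing, a tile of class $j\in\{1,\dots,k\}$ loses $s_j\gamma$, and a tile of class $m$ loses $\gamma$. We will minimize the loss.

2.1. MEASURING THE PARAMETER. Every cell will have a *letter*, and its *state* will be on, off or blank. The *plain letters* are $0$, $1$ and $\#$. A cell with a plain letter cannot be off, and it loses nothing when it is on. The *meter letters* are the triples $(j,\pm,b)$ with $1\le j\le k$ and $b\in\{0,1\}$. Their losses are as follows.

| letter | on | off |
|---|---|---|
| $(j,+,b)$ | $b\gamma$ | $s_j\gamma$ |
| $(j,-,b)$ | $s_j\gamma$ | $b\gamma$ |

A *setting* assigns states to the cells so that no meter cell that is on is horizontally adjacent to a meter cell that is off.

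For integers $0\le a\le N$, the *block* $B(j,\pm,a,N)$ is a row of $N$ cells with letters $(j,\pm,b_1),\dots,(j,\pm,b_N)$, where $b_i=\lfloor ia/N\rfloor-\lfloor(i-1)a/N\rfloor$. These bits form the classical balanced word of slope $a/N$.

LEMMA 1. *The setting in which all cells are on is the unique setting of minimum loss of $B(j,\pm,a,N)$ if and only if $\pm(s_j-a/N)>0$.*

PROOF. There are two settings without blanks, with losses $a\gamma$ and $Ns_j\gamma$. The stated inequality says that all-on is strictly the better of the two. It remains to show that blanks never help.

Compare an arbitrary setting with the better uniform setting, choosing either one in case of a tie. On every interval $J$, the sum $\sum_{i\in J}b_i$ differs from $|J|a/N$ by less than $1$. Hence using the opposite state on $J$ saves less than $\gamma$. A setting with $u\ge1$ blanks has at most $u+1\le2u$ maximal nonblank intervals, each in a single state. Each blank replaces a loss of at most $\gamma$ by $1$. The loss therefore increases by at least $u(1-3\gamma)>0$. □

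Fix a nondeterministic machine for $\{\langle t,x\rangle:x\in L_t\}$ whose runs on inputs of length $\ell$ all halt within $\tau(\ell)$ steps, where $\tau$ is an integer polynomial with $\tau(\ell)\ge\ell$. Let $\mathrm{den}(t)$ be the product of the denominators of the coordinates of $t$. Put
$$N=\mathrm{den}(t)\,\tau(|\langle t,x\rangle|),\qquad B_j^{\pm}=B(j,\pm,Nt_j\mp1,N),$$
and define the word
$$\omega(t,x)=\langle t,x\rangle\,\#\,B_1^+\,\#\,B_1^-\,\#\cdots\#\,B_k^+\,\#\,B_k^-\,\#.$$
By Lemma 1, all-on is the unique best setting of each block of this word if and only if
$$|s_j-t_j|<1/N\qquad(j=1,\dots,k).\tag{2}$$

2.2. THE TILE SYSTEM. We use a nondeterministic one-tape machine $M$. Its input is a word of $n$ letters, each marked on or off. It starts by choosing one of two branches.

- In the first branch it tests whether the input is some $\omega(t,x)$ with all letters on. If not, it accepts. Otherwise it runs the machine for the family on $\langle t,x\rangle$ and gives the same answer.
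- In the second branch it runs a deterministic counter and rejects after exactly $H(n)$ steps. The counter is chosen so that $H(n)$ is polynomially bounded and exceeds the length of every run of the first branch.

Both branches take polynomial time and linear space, since $|\omega(t,x)|\ge\tau(|\langle t,x\rangle|)$. After enlarging the tape alphabet, we may assume that $M$ stays within its $n$ input cells. We let an accepting configuration repeat forever.

The *position* of a cell in an array with at least two rows and two columns is a pair $(\rho_1,\rho_2)\in\{\text{first},\text{middle},\text{last}\}^2$. It describes the cell's column and row, counted from the bottom left.

We use the standard tableau of a computation [Cook 1971; van Emde Boas 1997]. It has a finite set of *symbols*, horizontal and vertical matching relations, and a set of permitted symbols for each position. In the bottom row, the permitted symbols also depend on the marked input letter. An array of width $n$ and height $h$ can be filled with permitted, matching symbols if and only if some run of $M$ does not reject in its first $h$ configurations. Thus a tableau fails to exist exactly when $h>H(n)$ and the input is $\omega(t,x)$, with all letters on and $x\notin L_t$.

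Our tile system has one list for each pair of a position and a letter, except that meter letters occur only with $\rho_2=\text{first}$. A tile in this list records the position, the letter, a state (on, or off for a meter letter), and one of the following *modes*:

- *idle$_i$*, for $i\in\{1,2\}$, provided that $\rho_i\ne\text{first}$;
- *waiting*, provided that the position is not (last, last);
- a permitted tableau symbol.

The class of the tile is the one that gives the loss specified in Section 2.1.

The cells $y-e_i$ and $y$ are *linked* if $\rho_i(y-e_i)\ne\text{last}$, $\rho_i(y)\neq\text{first}$, and their positions agree in the other coordinate. Tiles on $y-e_i$ and $y$ conflict in the following cases:

(a) $i=1$, both letters are meter letters, and the states differ;

(b) the cells are linked, $y$ has mode idle$_i$, and $y-e_i$ has neither idle mode;

(c) the cells are linked, $y$ has a tableau symbol, and $y-e_i$ does not have a matching symbol.

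An idle cell points toward a defect of the board. Similar devices appear in the grid marking of Feder and Vardi [1998] and in the error pointers of distributed computing [Balliu et al. 2018].

A *rectangle* of a board is an array of cells $y_{a,b}$, for $1\le a\le n$ and $1\le b\le h$ with $n,h\ge2$, in which $y_{a+1,b}=y_{a,b}+e_1$, $y_{a,b+1}=y_{a,b}+e_2$, and every cell has its correct position. Its cells are distinct, since $a$ and $b$ can be recovered by stepping back to the first column and row. A rectangle is a connected component of the link relation, so different rectangles are disjoint. A rectangle is *bad* if $h>H(n)$ and its bottom row spells some $\omega(t,x)$ with $x\notin L_t$.

LEMMA 2. *A setting of a board is the setting of some tiling if and only if no bad rectangle is entirely on.*

PROOF. Consider a tiling and a rectangle without blanks. By (b) and induction on $a+b$, no cell of the rectangle is idle. Its top right cell therefore has a tableau symbol, and by (c) the whole rectangle is a tableau. Hence it cannot be both bad and entirely on.

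For the converse, define the *anchored* cells inductively. A cell $y$ is anchored if, for each $i$ with $\rho_i(y)\ne\text{first}$, the cell $y-e_i$ exists, is linked to $y$, and is anchored.

We claim that every anchored cell $y$ is the top right cell of an array in which consecutive cells are linked, the left column has $\rho_1=\text{first}$, and the bottom row has $\rho_2=\text{first}$. Such an array is unique, as it is obtained by stepping back from $y$. If a coordinate of the position of $y$ is first, then the array is a single row or column, and the induction step is immediate. Otherwise the arrays of $y-e_1$ and $y-e_2$ contain the two sides of (1), which are the same cell $z$. One of them extends the array of $z$ by a row and the other extends it by a column. Together with $y$ they form the required array.

In particular, every anchored cell with position (last, last) belongs to a rectangle. Now take a setting in which no bad rectangle is entirely on, and give modes to its nonblank cells as follows.

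- In a rectangle without blanks, use a tableau. One exists because the rectangle either is not bad or has an off cell in its bottom row.
- In a rectangle with a blank cell $y_{a_0,b_0}$, make the cells with $a\ge a_0$ and $b\ge b_0$ idle, using idle$_1$ if $a>a_0$ and idle$_2$ otherwise. Make the remaining cells waiting.
- Outside the rectangles, make the anchored cells waiting. Give every other cell the mode idle$_i$ for an index $i$ at which the definition of anchoring fails.

All these modes are permitted, and none of the conflicts (a)–(c) occurs. □

THEOREM 3. *Fix a rational $w\in C$, and let $s=s(w)$. Computing $\mathrm{til}_w$ on arbitrary boards reduces in polynomial time to $L_s$, and $L_s$ reduces in polynomial time to computing $\mathrm{til}_w$ on tori.*

PROOF. Under horizontal adjacency, the meter cells form disjoint paths and cycles. For each such component $R$, let $\mu(R)$ be the minimum loss of a setting of $R$. Let $\mu'(R)$ be the minimum over the settings other than all-on. Both can be computed by dynamic programming.

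The components that meet a bad rectangle $X$ are exactly the blocks of its bottom row. To keep $X$ from being entirely on, we must either blank one of its plain cells or use another setting on one of its blocks. The least additional loss is
$$\mathrm{ex}(X)=\min\Bigl\{1,\ \min_{R\subseteq X}\bigl(\mu'(R)-\mu(R)\bigr)\Bigr\}.$$
Since rectangles are disjoint, Lemma 2 shows that the minimum loss of a tiling is
$$\sum_R\mu(R)+\sum_{X\text{ bad}}\mathrm{ex}(X).\tag{3}$$
Moreover, $\mathrm{ex}(X)>0$ if and only if (2) holds for the word in the bottom row of $X$.

To evaluate (3), we find all rectangles with $h>H(n)$ whose bottom row is a word $\omega(t,x)$ satisfying (2). For each of them we must decide whether $x\in L_t$. If $t=s$, we ask the oracle. If $t\ne s$, then $|s_j-t_j|\ge1/(\mathrm{den}(s)\,\mathrm{den}(t))$ for some $j$, and (2) gives
$$|\langle t,x\rangle|\le\tau(|\langle t,x\rangle|)<\mathrm{den}(s).$$
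Since $s$ is fixed, there are finitely many such pairs $(t,x)$, and their answers can be kept in a table.

Conversely, given $x$, let $n=|\omega(s,x)|$. In a torus of polynomial size, place one rectangle of height $H(n)+1$ with bottom row $\omega(s,x)$. Give all other cells the letter $\#$, and give the cells outside the rectangle the position (first, first). By (3), the minimum loss equals $\sum_R\mu(R)$ if and only if $x\in L_s$. □

## 3. *Simulating a Tile System on an Open Set of Costs*

In this section we fix an arbitrary tile system with classes $0,\dots,m$. We build a cost vector as a sum of terms of rapidly decreasing size. The following lemma, a form of the Peierls condition [Pirogov and Sinai 1975], lets us analyze one term at a time. For $U\subseteq V$, write $\mathrm{vol}(U)=\sum_{v\in U}(1+\deg v)$.

LEMMA 4. *Let $E_0,\dots,E_n$ be cost vectors, let $\Pi_0,\dots,\Pi_n$ be properties of solutions, and let $K>0$. Suppose that the following holds on every graph and for every $i$. If $\sigma$ satisfies $\Pi_0,\dots,\Pi_{i-1}$ but not $\Pi_i$, then $\sigma$ can be changed on a nonempty set $U$ so that $E_0,\dots,E_{i-1}$ keep their values and $E_i$ decreases by at least $\mathrm{vol}(U)/K$.*

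*Then, for every sufficiently small $\varepsilon>0$ and every $p$ with $\|p-\sum_i\varepsilon^iE_i\|<\varepsilon^{n+1}$, all optimal solutions on all graphs satisfy $\Pi_0,\dots,\Pi_n$.*

PROOF. Let $K'=1+\sum_j\|E_j\|$ and take $\varepsilon<\min\{1,1/(2KK')\}$. Suppose that $\Pi_i$ is the first property that $\sigma$ violates. The vector $p-\sum_{j\le i}\varepsilon^jE_j$ has norm at most $K'\varepsilon^{i+1}$, and the change on $U$ affects at most $\mathrm{vol}(U)$ vertex and edge terms. The change therefore decreases $p(\sigma)$ by at least $\varepsilon^i\,\mathrm{vol}(U)(1/K-2K'\varepsilon)>0$. □

3.1. TYPES AND TESTS. We represent a cell by a vertex called a hub, and each possible tile on that cell by a star called a cluster. Conflicting clusters will be adjacent, as in the reduction of Feige et al. [1996]. The levels in a cluster and its neighborhood must reveal only the class of its tile, for otherwise a perturbation could distinguish two tiles of the same class.

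We first make the conflicts regular. Add the conflicts $(r,r',0)$ for all distinct $r,r'\in T$; they say that a cell holds at most one tile. Let $\hat T$ consist of $T$ and $|T|$ dummy tiles, which have class $0$ and belong to no list. For each conflict $g=(r,r',\delta)$, write $\delta_g=\delta$, and choose a permutation $\theta_g$ of $\hat T$ that maps $r$ to $r'$ and every other tile of $T$ to a dummy.

We use the following *types*:

- a *hub* $h_\kappa$ for each $\kappa\in\mathbb Z_3^2$, and a *tag* for each list in $\Lambda$;
- a *center* $z_i$ for each class $i$, and two *ports* $g^+,g^-$ for each conflict $g$. Centers and ports are called *members*. For $r\in\hat T$, the set $J(r)$ consists of all ports and the center of the class of $r$;
- a *buffer* $b_j$ for each member $j$;
- a *spoke* $(\kappa,r,j)$ for each $\kappa\in\mathbb Z_3^2$, $r\in\hat T$ and $j\in J(r)$.

The *type graph* has these types as its vertices. It joins $h_\kappa$ to the four hubs $h_{\kappa\pm e_i}$ and to all tags. It contains the path $h_\kappa,(\kappa,r,j),b_j,j$ for each spoke. Finally, it joins every center to every port, and $g^+$ to $g^-$.

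We partition the neighbors of each type into *slots*. For a hub, all tags form one slot. For a tag, all hubs form one slot. For a buffer, all adjacent spokes form one slot. For a port, all centers form one slot. All other slots are singletons.

Assign distinct integers, called *degrees*, to the types, each larger than the maximum number of slots. Let $\Delta$ be any integer larger than all of them. A vertex of an input graph is *typed* if its degree is the degree of a type, and it then has that type. A typed vertex is *sound* if it has exactly one neighbor in each of its slots and all its other neighbors are leaves. The unique port adjacent to a sound port is its *partner*.

A *test* is a cycle of the type graph with one *special* edge. We use the following tests, in each of which the first edge listed is special.

- For each $\kappa$, the cycle $h_\kappa,\ h_{\kappa-e_1},\ h_{\kappa-e_1-e_2},\ h_{\kappa-e_2}$.
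- The cycles
$$h_\kappa,\ (\kappa,r,j),\ b_j,\ j,\ j',\ b_{j'},\ (\kappa',r',j'),\ h_{\kappa'},$$
with $h_{\kappa'}$ omitted when $\kappa'=\kappa$. We take these for all $\kappa$ and all $r\in\hat T$, in two cases. In the first, $j$ is the center in $J(r)$, $j'$ is a port, and $(\kappa',r')=(\kappa,r)$. In the second, $j=g^+$, $j'=g^-$ and $(\kappa',r')=(\kappa+\delta_g,\theta_g(r))$.

Every test is an induced cycle of the type graph and has length at most $8$.

3.2. READING THE GRAPH. A level is a tuple of *fields*. The first field is a number $f\in\{0,\dots,\Delta\}$. If $f$ is the degree of a type, then there is a level for each combination of values of the further fields defined below. For any other $f$ there is a single level, whose further fields are zero. We number the levels $0,\dots,q-1$ so that $f$ is nondecreasing. Increasing $\Delta$ by one adds exactly one level, so every sufficiently large $q$ can be obtained.

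The term $E_0$ has vertex cost $f^2$ and edge cost $-2f-2f'$, where $f$ and $f'$ are the first fields of the endpoints. Thus
$$E_0(\sigma)=\sum_v\bigl((f(v)-\deg v)^2-(\deg v)^2\bigr).$$
The property $\Pi_0$ is that $f(v)=\min\{\deg v,\Delta\}$ for all $v$. Correcting one vertex gains at least $1+2\max\{0,\deg v-\Delta\}\ge(1+\deg v)/(1+\Delta)$, as Lemma 4 requires. This extends the degree threshold in Lemma 3 of Hassin and Levin [2006].

The term $E_1$ is needed only for monotonicity. Its vertex cost at level $a$ is $a$ times the first field of $a$, and its edge cost at levels $a,a'$ is $-a-a'$. Thus
$$E_1(\sigma)=\sum_v\sigma(v)\,(f(v)-\deg v).$$
There is only one level with $f=\Delta$, so $E_1$ is constant on the solutions that satisfy $\Pi_0$. We let $\Pi_1$ hold always.

Each later term introduces one new field and depends only on that field and earlier ones. Given $\Pi_0$, changing the new field on typed vertices preserves all earlier terms. Typed vertices have degree less than $\Delta$. To apply Lemma 4, it therefore suffices to gain a fixed positive amount per changed vertex.

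Most of the terms have the following form. Let $\psi$ and $\varphi$ be integer-valued functions of the earlier fields, and put
$$S(v)=\psi(\sigma(v))+\sum_{u:\{u,v\}\in E}\varphi(\sigma(v),\sigma(u)).$$
Introduce a bit $x(v)$ and the term $\sum_vx(v)(1-2S(v))$, which is a sum of vertex costs and symmetric edge costs. The associated property is that a typed vertex has $x(v)=1$ if and only if $S(v)\ge1$. Correcting a wrong bit gains at least $1$. We say that this term *records* the set of typed vertices with $S(v)\geq1$.

For each slot of each type, we record the vertices of that type with no neighbor in the slot, and then those with at least two. We also record the typed vertices that have a neighbor which is neither a leaf nor in one of their slots. We then record the union $D_0$ of these sets, which is the set of unsound typed vertices.

Next we process the tests one at a time. Suppose that a set $D_{i-1}\supseteq D_0$, determined by $G$, has been recorded. Let $G_i$ be the subgraph induced by the vertices outside $D_{i-1}$ whose types lie on the $i$th test. These vertices are sound and the test is an induced cycle, so $G_i$ has maximum degree at most $2$.

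Call an edge of $G_i$ *special* if its types are those of the special edge of the test. Deleting the special edges leaves paths, called *segments*, each with at most one vertex of each type. A special edge is *closed* if its endpoints lie in the same segment, and *open* otherwise. A segment meets at most two special edges, and if it meets a closed one then it meets no other. Let $F_i$ be the union of the segments that meet an open edge.

Introduce a field with values $0,1,2$, called the $i$th *color*. Its term charges

- $1$ for each vertex with a nonzero color;
- $10$ for each special edge of $G_i$ whose endpoints have the same color;
- $20$ for each other edge of $G_i$ whose endpoints have different colors.

The associated property is that the color is $0$ outside $F_i$ and that the endpoints of every open edge have different colors.

LEMMA 5. *If the earlier properties hold and this property fails, then recoloring at most $8$ typed vertices decreases the term by at least $1$.*

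PROOF. If a vertex outside $G_i$ has a nonzero color, change it to $0$.

Suppose that a segment outside $F_i$ has a nonzero color, and recolor the whole segment with $0$. No edge of $G_i$ leaves this segment. If it was monochromatic, we save its vertex charges and no edge charge changes. Otherwise we save at least $20$ and pay at most $10$.

Finally, suppose that an open edge has equal colors. Take a segment that meets it, and give the whole segment a color that differs from the colors of its at most two outside neighbors in $G_i$. The charge of the segment and its incident edges was at least $10$, and it is now at most $8$. □

Under this property, a special edge is open exactly when its endpoints have different colors. We can therefore record the endpoints of the open edges. With eight more terms we record all vertices that can be reached from these endpoints by a path of at most $8$ edges through typed vertices. We let $D_i$ be the union of this set and $D_{i-1}$, and record it. The colors on $F_i$ may depend on the solution, but $D_i$ depends only on $G$.

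Let $D$ be the last of the sets $D_i$, and let $F=\bigcup_iF_i$.

LEMMA 6. *The set $D$ contains $F$ and all typed neighbors of $F$, and $G[F]$ has maximum degree at most $2$. If an edge has the types of the special edge of a test and both its endpoints are outside $D$, then it lies on a cycle of sound vertices whose types are those of the test, each occurring once.*

PROOF. Segments have at most $8$ vertices, so $D_i$ contains $F_i$ and its typed neighbors. For $j>i$ the set $F_j$ avoids $D_i$. Hence the sets $F_i$ are disjoint and no edge joins two of them. Each $G[F_i]$ is a subgraph of $G_i$, which gives the degree bound.

An edge as in the last statement belongs to the graph $G_i$ of that test, and it is not open. Together with its segment it forms the required cycle. □

3.3. THE BOARD OF A GRAPH. We enlarge $D$ in four steps, recording the current set after each one:

1. Add the ports adjacent to a port of the current set.
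2. Add the buffers adjacent to a member of the current set.
3. Add the spokes adjacent to a buffer of the current set.
4. Add the hubs adjacent to a spoke of the current set.

Call the result $W$. It contains $F$ and every set recorded so far. Consequently, under the properties introduced so far, *a vertex outside $W$ has zero in all the fields introduced so far except $f$.*

The cells of $Y(G)$ are the hubs outside $W$. The list of a cell is the type of its tag. If $y$ has type $h_\kappa$, then $y+e_i$ is its neighbor of type $h_{\kappa+e_i}$, provided that this neighbor is a cell.

Let $y$ be a cell of type $h_\kappa$, let $r\in\hat T$, and let $j\in J(r)$. From $y$ go to its spoke of type $(\kappa,r,j)$, then to the buffer of that spoke, and then to the member adjacent to that buffer. By steps 4, 3 and 2, each of these vertices is outside $W$. They are therefore sound, and the path is unique. Denote its last vertex by $v(y,r,j)$. The *cluster* $(y,r)$ is the set $\{v(y,r,j):j\in J(r)\}$.

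LEMMA 7. *For every graph $G$, the following hold.*

(i) *$Y(G)$ is a board.*

(ii) *The clusters are disjoint. The center of a cluster is adjacent to all its ports, and no edge between a center and a port leaves a cluster.*

(iii) *The partner of every port in a cluster lies outside $W$.*

(iv) *The partner of $v(y,r,g^+)$ is $v(y+\delta_g,\theta_g(r),g^-)$ if $y+\delta_g$ is defined, and it belongs to no cluster otherwise. Here $y+0=y$.*

*Moreover, given a torus, we can construct in polynomial time a graph $G$ for which $Y(G)$ is that torus.*

PROOF. (i) The maps $y\mapsto y+e_i$ are injective because cells are sound. Suppose that both sides of (1) are defined. By Lemma 6, the edge between $y$ and $y-e_1$ lies on a cycle of four sound hubs, whose fourth vertex must be $y-e_2$. Its third vertex equals both sides of (1).

(ii) The path from $v(y,r,j)$ back through a buffer and a spoke to a hub is also unique, so this vertex determines $y$, $r$ and $j$. Apply Lemma 6 to the test for the center $j\in J(r)$ and a port $j'$. By uniqueness, the resulting cycle through $y$ contains $v(y,r,j)$ and $v(y,r,j')$, so these vertices are adjacent. These edges fill the port slots of the center and the center slot of each port.

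(iii) By step 1, the partner of a port outside $W$ is outside $D$, so it is sound. Its only neighboring port is then outside $D$, and hence it is not added in step 1.

(iv) Apply Lemma 6 to the test for $g^+$ at $y$ and $r$. The resulting cycle of sound vertices leads from the partner, through a buffer and a spoke of type $(\kappa+\delta_g,\theta_g(r),g^-)$, to a hub $y'$. This hub is $y$ if $\delta_g=0$, and otherwise it is the neighbor of $y$ of type $h_{\kappa+\delta_g}$. No other path leads from the partner through a buffer and a spoke to a hub. So the partner belongs to a cluster exactly when $y'$ is a cell, and then it is the stated vertex.

Given a torus, create for each cell $y$ a hub of type $h_{y\bmod3}$, joined to the four neighboring hubs and to a tag for its list. For each $r\in\hat T$ and $j\in J(r)$, attach to the hub a new path consisting of a spoke, a buffer and a member. Join the members as in (ii) and (iv), and add leaves to give every vertex the degree of its type. All typed vertices are sound, because each $\theta_g$ is a permutation. All special edges are closed. Hence $W=\emptyset$, and $Y(G)$ is the torus. □

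A cluster $(y,r)$ is *active* if $r$ belongs to the list of $y$. By (iv) and the choice of $\theta_g$, two active clusters are adjacent exactly when their tiles conflict, and no edge joins two ports of one active cluster. Thus the sets of pairwise nonadjacent active clusters correspond exactly to the tilings of $Y(G)$.

For each $r\in T$ we record the cells whose list contains $r$. We then record the spokes of types $(\kappa,r,j)$ that are adjacent to a cell whose list contains $r$. Finally, in a single field, we record the buffers adjacent to these spokes, and call them *active*.

For a member $v$, let $a(v)$ be its number of active neighboring buffers, and put $a(v)=0$ for all other vertices. Then $a(v)=1$ on the active clusters and $a(v)=0$ elsewhere.

The last field is a bit $\xi$. The last term, $E_n$, is the sum of three quantities:

- $\sum_v\xi(v)(1-a(v))$;
- the number of edges between a center and a port with different values of $\xi$;
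- the number of edges between two ports that both have $\xi=1$.

This is again a sum of vertex and edge costs. The property $\Pi_n$ is that $E_n(\sigma)=0$. Given the earlier properties, it says that $\{v:\xi(v)=1\}$ is a union of pairwise nonadjacent active clusters.

LEMMA 8. *The term $E_n$ satisfies the hypothesis of Lemma 4.*

PROOF. Assume that the earlier properties hold and that $E_n(\sigma)>0$. If some vertices outside the active clusters have $\xi=1$, set $\xi=0$ on all of them. The first quantity decreases by their number, and by Lemma 7(ii) the other two do not increase.

Otherwise some charged edge has an endpoint with $\xi=1$ in an active cluster. Setting $\xi=0$ on this cluster gains at least $1$ and changes a bounded number of vertices. □

We now combine the lemmas of this section.

THEOREM 9. *For every tile system and every sufficiently large $q$, there are a rational $q$-level cost vector $p^0$, a rational $\eta>0$, and linearly independent integer linear forms $w_0(p),\dots,w_m(p)$ that vanish at $p^0$, with the following property. Every $p$ with $\|p-p^0\|<\eta$ is monotone, and for every graph $G$,*
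$$\mathrm{opt}_p(G)=A_p(G)-\mathrm{til}_{w(p)}(Y(G)).$$
*The board $Y(G)$ and, for rational $p$, the number $A_p(G)$ can be computed in polynomial time.*

PROOF. Take a small rational $\varepsilon$ in Lemma 4 and put $\eta=\varepsilon^{n+1}$. Let $p^0$ be $\sum_i\varepsilon^iE_i$ with a large constant added to all its entries. This constant makes the entries positive and does not affect which solutions are optimal.

In $E_0+\varepsilon E_1$, raising a level by one increases the vertex cost by at least $\varepsilon$ and decreases every edge cost by at least $\varepsilon$. Apart from the constant, the rest of $p$ has norm $O(\varepsilon^2)$. Hence $p$ is monotone if $\varepsilon$ is small enough.

Call a solution *regular* if it has the following form outside $F$: the field $f$ and all recorded bits are correct, all colors are zero, and $\xi$ is the indicator of a union of pairwise nonadjacent active clusters. The levels on $F$ are arbitrary. By Lemmas 4, 5 and 8, every optimal solution is regular.

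Let $A_p(G)$ be the minimum cost of a regular solution that selects no cluster. In such a solution the levels outside $F$ are prescribed, and they can be computed from $G$ in polynomial time, as can $Y(G)$. By Lemma 6, $G[F]$ is a disjoint union of paths and cycles. Hence $A_p(G)$ can be computed by dynamic programming.

It remains to find the effect of selecting an active cluster. By Lemma 6, the cluster is disjoint from $F$ and has no neighbor in $F$. Its outside neighbors are leaves, active buffers, and partners with $\xi=0$. All these vertices are outside $W$, so their levels depend only on their types.

For a member $j$, let $j^\xi$ be the level of type $j$ with last field $\xi$ and all intermediate fields zero. Let $b_j^*$ be the level of type $b_j$ whose only nonzero further field is the bit that marks it active. Let $o$ be the level of a leaf, and let $n_j$ be the degree of $j$ minus its number of slots. For a port $j$, let $\bar\jmath$ be the other port of the same conflict. Put
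$$u_j(\xi)=c(j^\xi)+d(j^\xi,b_j^*)+n_j\,d(j^\xi,o)+d(j^\xi,\bar\jmath^{\,0}),$$
omitting the last summand when $j$ is a center. Selecting a cluster whose tile has class $i$ decreases the cost by exactly
$$w_i(p)=u_{z_i}(0)-u_{z_i}(1)+\sum_{j\text{ a port}}\bigl(u_j(0)-u_j(1)+d(z_i^0,j^0)-d(z_i^1,j^1)\bigr).$$
This amount does not depend on the cell, on the tile within its class, or on the levels in $F$. Selected clusters are nonadjacent, so their effects add. Minimizing over regular solutions gives the formula for $\mathrm{opt}_p(G)$.

The forms are independent because $c(z_i^1)$ occurs in $w_i$ and in no other form. They vanish on constant vectors and on every term that ignores $\xi$. They vanish on $E_1$ because the degree of each member equals its first field. They vanish on $E_n$ by substitution. Hence $w(p^0)=0$. □

## 4. *The Complexity of UGVC with Many Levels*

Fix an enumeration $M_1,M_2,\dots$ in which every nondeterministic Turing machine occurs infinitely often and $M_i$ can be constructed in time polynomial in $i$. Every language in NP is then, for some $i$, the set of words $z$ that $M_i$ accepts within $|z|^i+i$ steps.

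THEOREM 10. *For every $k\ge1$ there is a constant $q_k$ such that the following holds for every $q\ge q_k$ and every NP-family $(L_t)_{t\in I_k}$. There are a nonempty open convex polyhedron $\Omega$ of monotone $q$-level cost vectors, and linearly independent integer linear forms $\ell_0,\dots,\ell_k$ with $\ell_0>0$ on $\Omega$, such that:*

(i) *The map $\pi=(\ell_1/\ell_0,\dots,\ell_k/\ell_0)$ takes $\Omega$ onto $(0,1)^k$.*

(ii) *For every rational $p\in\Omega$, UGVC$(p)$ is equivalent to $L_{\pi(p)}$.*

(iii) *There is an affine map $t\mapsto p(t)$, with rational coefficients, from $(0,1)^k$ into $\Omega$ such that $\pi(p(t))=t$.*

PROOF. We first allow the bound on $q$ to depend on the family. Apply Theorem 9 to the tile system of Section 2, and put
$$\Omega=\{p:\|p-p^0\|<\eta,\ w(p)\in C\},\qquad\ell_0=w_0-w_m,\qquad\ell_j=w_0-w_j .$$
Then $\pi(p)=s(w(p))\in(0,1)^k$ on $\Omega$. For rational $p\in\Omega$, Theorems 3 and 9 reduce UGVC$(p)$ to $L_{\pi(p)}$. Together with the last statement of Lemma 7, they also give the opposite reduction.

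The linear map $w$ is onto, so it has a rational linear right inverse $w^{-}$. For a small rational $\lambda>0$, the map
$$p(t)=p^0+\lambda\,w^{-}(4,\,4-t_1,\dots,4-t_k,\,3)$$
satisfies (iii). This also proves (i).

To make the bound independent of the family, we apply this result to one universal family with $k+1$ parameters. For $(t,t')\in I_k\times I_1$, let $i=\lfloor1/t'\rfloor$ and define
$$U_{(t,t')}=\{x01^n:\ n=|\langle t,x\rangle|^i+i\text{ and }M_i\text{ accepts }\langle t,x\rangle\text{ within }n\text{ steps}\}.$$
The padding makes this an NP-family. Let $q_k$ be the bound obtained for it.

Given any NP-family $(L_t)$, there is an index $i$ such that $U_{(t,t')}$ is a polynomially padded copy of $L_t$ for all $t$ and all $t'\in(\frac1{i+1},\frac1i)$. Intersect the polyhedron of the universal family with the open half-spaces $\ell_0<(i+1)\ell_{k+1}$ and $i\,\ell_{k+1}<\ell_0$. Drop the last coordinate of $\pi$, and in the affine map fix a rational $t'$ in this interval. □

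*Remark* 11. Theorem 10 has a converse. For every affine map $t\mapsto p(t)$ with rational coefficients, the languages $\{(G,K):\mathrm{opt}_{p(t)}(G)\le K\}$ form an NP-family. Each is equivalent to the corresponding problem UGVC$(p(t))$, by binary search. Hence, for $q\ge q_k$, the affine $k$-parameter families of UGVC and the NP-families are the same up to pointwise equivalence.

COROLLARY 12. *Let $q\ge q_1$.*

(i) *For every language $A$ in NP, there is a nonempty open set of monotone cost vectors at all of whose rational points UGVC is equivalent to $A$.*

(ii) *If $\mathrm P\ne\mathrm{NP}$, there is a nonempty open set of monotone cost vectors at all of whose rational points UGVC is neither polynomial nor NP-hard.*

(iii) *There is a nonempty open set of monotone cost vectors in which, for every $A$ in NP, the rational points at which UGVC is equivalent to $A$ are dense.*

PROOF. For (i), take $L_t=A$ for all $t$. Part (ii) follows from (i) and the theorem of Ladner [1975].

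For (iii), let $i-1$ be the exponent of $2$ in the denominator of $t$, and put
$$L_t=\{x01^n:\ n=|x|^i+i\text{ and }M_i\text{ accepts }x\text{ within }n\text{ steps}\}.$$
This is an NP-family, and each value of $i$ occurs for a dense set of $t$. Take $\Omega$ from Theorem 10. Since $\ell_0$ and $\ell_1$ are independent, every nonempty open subset of $\Omega$ contains a segment with rational endpoints on which $\ell_0$ is constant and $\ell_1$ is not. The map $\pi$ takes the rational points of this segment onto the rational points of an interval, so every $i$ occurs on the segment. □

We finally determine which sets can be the polynomial region of a diagram. A set $S\subseteq I_k$ is a *$\Sigma_2^0$ set* if $S=\{t:\exists a\,\forall b\ \Phi(t,a,b)\}$ for a decidable predicate $\Phi$, where $a$ and $b$ range over the positive integers.

COROLLARY 13. *Assume that $\mathrm P\ne\mathrm{NP}$, and let $q\ge q_k$. A set $S\subseteq I_k$ equals $\{t:\text{UGVC}(p(t))\text{ is polynomial}\}$ for some rational affine family $p(t)$ of monotone $q$-level cost vectors if and only if it is a $\Sigma^0_2$ set. In particular, it is undecidable whether UGVC$(p)$ is polynomial for a given rational monotone $q$-level vector $p$.*

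PROOF. UGVC$(p(t))$ is polynomial if and only if there exists a polynomially clocked machine that outputs $\mathrm{opt}_{p(t)}(G)$ for all $G$. This condition has the required form.

For the other direction we use the delayed diagonalization of Ladner [1975]. Given $t$, run a deterministic process in stages $a=1,2,\dots$, each with two phases. Let $L_t$ be the set of satisfiable formulas $x$ such that step $|x|$ of the process belongs to a second phase.

- The first phase of stage $a$ searches for a number $b$ for which $\Phi(t,a,b)$ is false.
- The second phase searches for a word $x$ on which the $a$th polynomially clocked deterministic machine gives the wrong answer for $L_t$. To examine $x$, the process waits until it has made more than $|x|$ steps. It then decides whether $x\in L_t$ from its own history and by exhaustive search.

The first $|x|$ steps can be simulated in time polynomial in $|\langle t,x\rangle|$, so $(L_t)$ is an NP-family. No second phase lasts forever, for then $L_t$ would be polynomial and would differ from SATISFIABILITY on finitely many words.

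If $t\in S$, some first phase lasts forever, and $L_t$ is finite. If $t\notin S$, all stages are completed, and $L_t$ is not polynomial. Theorem 10 now gives the required affine family. The last statement follows by taking an undecidable $\Sigma_2^0$ set. □

## 5. *Concluding Remarks*

Hassin and Levin [2006] asked how the complexity of a problem depends on its cost parameters. For their problem with sufficiently many levels, we have shown that the only restriction on this dependence is uniform membership in NP. Each possible diagram persists when all the costs vary in an open set.

The constants $q_k$ are very large, since the construction contains a universal machine, and we have not tried to reduce them. Assuming $\mathrm P\ne\mathrm{NP}$, it would be interesting to find the largest number of levels for which a dichotomy holds. We do not know whether one holds for $q=3$.

Our equivalences concern the exact optimal cost. They do not classify the problem of finding an optimal solution, which in our construction may also require a witness for $x\in L_t$. We also leave open whether approximability can depend on the costs in an equally arbitrary way.

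## REFERENCES

AHARONOV, D., AND IRANI, S. 2022. Translationally invariant constraint optimization problems. arXiv:2209.08731.

BALLIU, A., BRANDT, S., OLIVETTI, D., AND SUOMELA, J. 2018. Almost global problems in the LOCAL model. In *Proceedings of DISC 2018*.

BAR-YEHUDA, R., HERMELIN, D., AND RAWITZ, D. 2010. An extension of the Nemhauser–Trotter theorem to generalized vertex cover with applications. *SIAM J. Discrete Math. 24*, 287–300.

BAUSCH, J., CUBITT, T. S., AND WATSON, J. D. 2021. Uncomputability of phase diagrams. *Nature Commun. 12*, 452.

COOK, S. A. 1971. The complexity of theorem-proving procedures. In *Proceedings of STOC 1971*. 151–158.

DE LAS CUEVAS, G., AND CUBITT, T. S. 2016. Simple universal models capture all classical spin physics. *Science 351*, 1180–1183.

FEDER, T., AND VARDI, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput. 28*, 57–104.

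FEIGE, U., GOLDWASSER, S., LOVÁSZ, L., SAFRA, S., AND SZEGEDY, M. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM 43*, 268–292.

HASSIN, R., AND LEVIN, A. 2006. The minimum generalized vertex cover problem. *ACM Trans. Algorithms 2*, 66–78.

LADNER, R. E. 1975. On the structure of polynomial time reducibility. *J. ACM 22*, 155–171.

PANDEY, P., AND PUNNEN, A. P. 2017. The generalized vertex cover problem and some variations. arXiv:1708.03703.

PIROGOV, S. A., AND SINAI, YA. G. 1975. Phase diagrams of classical lattice systems. *Theoret. Math. Phys. 25*, 1185–1192.

THAPPER, J., AND ŽIVNÝ, S. 2016. The complexity of finite-valued CSPs. *J. ACM 63*, Article 37.

VAN EMDE BOAS, P. 1997. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 331–363.
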